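\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\KL}{D_{KL}}

\begin{document}

\begin{center}
\textbf{\Large Sub-policy Reuse in Varying-discounting Markov Decision Processes: A Square-root Barrier}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In the Non-stationary and Varying-discounting Markov Decision Process (NVMDP) framework of Chen and Allen, a task with horizon $H$ is solved by $H$ deterministic sub-policies that are optimal at every state and time.
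We determine how far this number can be reduced when the dynamics are stationary and a loss of $\varepsilon H$ is allowed at every state and time.
For deterministic policies, almost nothing can be saved: in one two-action environment, every such policy with $k$ distinct sub-policies loses at least $\lfloor (H-k)/3 \rfloor$ from some start state.
Randomized policies must still change their sub-policy $\Omega(\sqrt{H})$ times.
This is tight up to a factor $\sqrt{\ln H}$, because every task has a policy that changes only once every $m$ steps and loses $O(m\sqrt{H \ln H})$, however many states and actions there are.
The upper bound extends to time-varying discount rates that do not exceed 1.
With $N \ge H^4$ states and small fixed $\varepsilon$, the required number of changes is $\Theta(\min\{H, \ln N\})$ for deterministic policies and, up to the same factor, $\min\{\sqrt{H}, \ln N\}$ for randomized ones.
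Finally, if consecutive sub-policies may differ by at most $\alpha$ in total variation, the worst-case loss is $\Theta(\min\{H, \alpha^{-1}\ln(1/\alpha)\})$.

\medskip
\noindent{\it Key words}: Markov Decision Processes, time limits, varying discounting, piecewise stationary policies, lower bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement Learning (RL) tasks are commonly modeled as Markov Decision Processes (MDPs) and run under a time limit.
Even if the environment never changes, the time limit makes the best action depend on the clock.
Pardo et al.\ \cite{Pardo} show that agents benefit from observing the remaining time.
In a tabular method, the price of this observation is one table per time step.

\subsection{Time-indexed Policies}

Chen and Allen \cite{CA} develop time-indexed tables into the \textbf{Non-stationary and Varying-discounting MDP (NVMDP)} framework, where a policy is a sequence $\pi = (\pi_0, \pi_1, \dots)$ of \textit{sub-policies}.
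Their Theorem 2.4 provides a deterministic policy that is optimal at all states and times simultaneously, and their Section 3.1 observes that the tables grow linearly with the horizon $H$.
At the other extreme, their Theorem 2.9 shows that one sub-policy suffices if neither the dynamics nor the discount rates depend on time.

We study the case between these two results, in which the dynamics are stationary and only the discount rates depend on time.
A time limit is the simplest example.
Starting one step later then changes each optimal value by at most one reward, out of a total of order $H$.
One might therefore expect that a coarse clock is enough, and that the number of sub-policies needed for a loss of $\varepsilon H$ depends only on $\varepsilon$.
For one fixed start state this is true (see Section \ref{sec:problem}).
We show that it is false for the guarantee of \cite{CA}, which covers every state.

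\subsection{Our Contributions}

The main text gives the statements and ideas, and \textbf{Appendix \ref{sec:proofs} contains all proofs}.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\begin{itemize}
\setlength{\itemsep}{0pt}
\item[$\square$] We construct the Itinerary environment (Section \ref{sec:env}), in which a deterministic policy with loss $\varepsilon H$ needs at least $(1 - 3\varepsilon)H - 2$ distinct sub-policies (Theorem \ref{thm:det}).
The linear growth in \cite{CA} is thus unavoidable, even in its leading constant as $\varepsilon \to 0$.

\item[$\square$] We prove that randomized policies need $\Omega(\sqrt{H})$ changes of sub-policy (Theorem \ref{thm:rand}).

\item[$\square$] We prove that $O(\sqrt{H \ln H})$ equally spaced changes always suffice for fixed $\varepsilon$ (Theorem \ref{thm:block}), and extend the bound to infinite horizons with time-varying discount rates (Theorem \ref{thm:disc}).

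\item[$\square$] We determine how the answer depends on the number of states (Theorem \ref{thm:erlang} and Corollary \ref{thm:summary}).
In particular, the exponential size of our hard instances is necessary.

\item[$\square$] We determine, up to constant factors, the loss of policies that vary slowly with time (Theorem \ref{thm:slow}).
\end{itemize}


\section{The Reuse Problem}\label{sec:problem}

The closest earlier technique is maturity randomization, introduced by Carr \cite{Carr} in 1998 and analyzed for general control problems by Bouchard et al.\ \cite{BET} in 2005.
It replaces the horizon by $k$ memoryless phases, in each of which a stationary rule is optimal.
Applied to a finite MDP with one fixed start state, it gives $k$ sub-policies with loss $O(H/\sqrt{k})$, regardless of the number of states.

The closest lower bounds that we know are due to Chatterjee and Ibsen-Jensen \cite{CI} in 2012.
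For finite-horizon reachability, they bound the size of the counter needed by near-optimal strategies, and the period of exactly optimal strategies.
The first bound comes from examples in which the optimal action changes only once, and the second does not address approximation.
Neither forces a near-optimal policy to use many sub-policies.

Several other lines of work compare time-dependent and stationary behavior.
Turnpike theorems give instance-dependent times after which value iteration produces only optimal stationary rules (see Feinberg and He \cite{FH}).
Li et al.\ \cite{LWY} in 2021 and Zhang et al.\ \cite{ZJD} in 2022 approximate non-stationary policies by stationary ones, within multiplicative factors that grow with the number of states.
Krylov \cite{Krylov} and Jakobsen et al.\ \cite{JPR} hold the \textit{action} of a controlled diffusion fixed on each time interval, whereas we hold the feedback rule fixed.

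\subsection{Fundamentals}

The state space $S$ and action space $A$ are finite.
The transitions $p(s'|s,a)$ and the average rewards $r(s,a) \in [-1,1]$ do not depend on time.
The discount rates $\gamma_t$ depend only on time, and we write $\Gamma_{t,i} = \prod_{j=t+1}^{i}\gamma_j$.
The state-values are
\begin{equation*}
V^\pi_t(s) = \E^\pi\Big[\sum_{i \ge t}\Gamma_{t,i}\, r(s_i,a_i) \Bigm| s_t = s\Big] \ , \qquad V^*_t(s) = \max_\pi V^\pi_t(s) \ .
\end{equation*}

A \textbf{time-limited task} with horizon $H$ has $\gamma_t = 1$ for $t < H$ and $\gamma_t = 0$ for $t \ge H$.
In such a task, the \textbf{loss} of a policy is
\begin{equation*}
\Loss(\pi) = \max_{0 \le t < H,\ s \in S}\big(V^*_t(s) - V^\pi_t(s)\big) \le 2H \ .
\end{equation*}
The lower bounds in our theorems already hold at $t = 0$.

A time $t \in \{1,\dots,H-1\}$ is a \textit{switch} of $\pi$ if $\pi_t \ne \pi_{t-1}$.
A policy with $k-1$ switches has \textbf{$k$ pieces}, and hence at most $k$ distinct sub-policies.
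An \textbf{$m$-block policy} switches only at multiples of $m$.

\subsection{The Itinerary Environment}\label{sec:env}

An itinerary is a word $w$ whose letters are non-negative integers.
The agent processes the letters from left to right.
Letter $d$ takes one step under action $0$ (\textit{fast}) and $1+d$ steps under action $1$ (\textit{slow}).
The agent is paid for finishing as far as possible from a given time $T$, whether early or late.

Formally, let $\mathcal{W}$ be a finite set of words that is closed under taking suffixes.
The states are triples $(j,w,T)$, where $w \in \mathcal{W}$, $T \in \{0,\dots,H\}$, and $j$ is an integer between $0$ and the largest letter.
With $\emptyset$ the empty word, the transitions under action $a \in \{0,1\}$ are
\begin{equation*}
\begin{aligned}
(j,w,T) &\to (j-1,w,T) && \text{with reward } 0 && (j \ge 1) \ ,\\
(0,dw,T) &\to (a\cdot d,w,T) && \text{with reward } 0 \ ,\\
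(0,\emptyset,T) &\to (0,\emptyset,T+1) && \text{with reward } {-1} && (T < H) \ ,\\
(0,\emptyset,H) &\to (0,\emptyset,H) && \text{with reward } {+1} \ .
\end{aligned}
\end{equation*}
Here $dw$ is the word $w$ with the letter $d$ prepended.
We call this time-limited task an \textbf{Itinerary environment}.
It has two actions and deterministic transitions.

\begin{lemma}\label{thm:env}
Let the agent start from $s = (0,w,T)$ at time $0$, let $n$ be the sum of the letters of $w$, and let $X$ be the first time at which it is in $(0,\emptyset,T)$.
With $h = \min\{n/2, H-T\}$,
\begin{equation*}
V^*_0(s) - V^\pi_0(s) \ge \E^\pi\big[\max\{0,\ h - |X-T|\}\big] \ .
\end{equation*}
\end{lemma}

\noindent (The policy is continued arbitrarily after the horizon, so that $X$ is always defined.)
An optimal agent is either always fast or always slow.
An agent that wavers finishes near $T$ and incurs a large loss.


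\section{Lower Bounds}\label{sec:lower}

\subsection{Deterministic Policies}

Suppose that a deterministic policy uses the same sub-policy at times $t$ and $t+d$, and consider a state whose next letter is $d$.
If the prescribed action is slow, an agent that is there at time $t$ leaves at time $t+d+1$.
If it is fast, an agent that is there at time $t+d$ leaves at the same moment.
In both cases some earlier position leads to the desired later one, so a trajectory that finishes exactly at $T$ can be built backward.

The idea of prolonging indecision is familiar from Lamport's Buridan's principle \cite{Lamport} and from the bivalence argument of Fischer et al.\ \cite{FLP}.
Our construction runs backward because the policy sees the whole remaining itinerary.

\begin{theorem}\label{thm:det}
For every $H$ there is an Itinerary environment in which every deterministic policy with $k$ distinct sub-policies satisfies $\Loss(\pi) \ge \lfloor (H-k)/3 \rfloor$.
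\end{theorem}

The times at which a sub-policy is reused need not be consecutive.
Theorem \ref{thm:det} therefore applies to every variant of value iteration or generalized Q-learning in \cite{CA} that shares $k$ action-value tables among the time steps and returns a greedy policy with fixed tie-breaking.

\subsection{Randomized Policies}

For a randomized policy, the backward construction controls only the mean of the trajectory.
After $n$ decisions with letter $1$, the actual time deviates from this mean by order at most $\sqrt{n}$.
However, the policy cannot react to the deviation until it carries the agent across a switch.
Placing all decisions far from the switches keeps the agent undecided for about $(H/k)^2$ decisions.

\begin{theorem}\label{thm:rand}
Let $1 \le k \le H/12800$ and $N \ge H^4$. \\
(1) There is an Itinerary environment with at most $N$ states in which every policy with at most $k$ pieces satisfies
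\begin{equation*}
\Loss(\pi) \ge c \min\Big\{H,\ \frac{H^2}{k^2},\ \frac{H}{k}\ln N\Big\} \ .
\end{equation*}
(2) If only deterministic policies are considered, the same statement holds without the term $H^2/k^2$.
\end{theorem}

The environment depends only on $H$, $k$, and $N$.
The policy may choose its switches with full knowledge of it.


\section{Upper Bounds}\label{sec:upper}

\subsection{Block Policies}

By Theorem \ref{thm:det}, keeping every second sub-policy of a deterministic optimal policy and using it twice can already lose about $H/6$.
A good block policy must therefore be built in another way.
Our construction is a selection lemma, which we state for general weights $1 \ge g_0 \ge \dots \ge g_{H-1} \ge 0$.
Let
\begin{equation*}
U^\pi_t(s) = \E^\pi\Big[\sum_{i=t}^{H-1} g_i\, r(s_i,a_i) \Bigm| s_t = s\Big] \ , \qquad U^*_t(s) = \max_\pi U^\pi_t(s) \ .
\end{equation*}
A \textit{profile} is a sequence $q = (q_0,\dots,q_{H-1})$ of distributions on $A$, so a policy assigns one profile to each state.
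A profile is \textit{$\theta$-smooth} if $q_t(a) \le e^{\theta|t-t'|}q_{t'}(a)$ for all $t, t', a$.
We write $\KL$ for the Kullback--Leibler divergence.

\begin{lemma}\label{thm:select}
Let $\lambda > 0$ and $\kappa \ge 0$.
Let $\mathcal{P}$ be a compact convex set of profiles such that, for every $4\lambda$-smooth profile $q$, some $\hat q \in \mathcal{P}$ satisfies $\KL(\hat q_t \| q_t) \le \kappa$ for all $t < H$.
Then there is a policy $\pi$, whose profile at every state lies in $\mathcal{P}$, with
\begin{equation*}
U^*_t(s) - U^\pi_t(s) \le \frac{\ln(1 + 2/\lambda) + \kappa H}{\lambda} \quad (\forall\, 0 \le t < H,\ s \in S) \ .
\end{equation*}
\end{lemma}

The proof controls an exponential average of the loss over nearby start times.
Given a prior on a nominal time $\tau$, the agent samples $\tau$ from its posterior given the clock, and takes an action that is optimal at time $\tau$.
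This step is a version of the Derman--Strauch construction \cite{DS}, and the posterior is smooth for the same reason as the exponential mechanism of McSherry and Talwar \cite{MT}.
A minimax argument removes the prior, and a fixed point makes the choices at different states consistent.

Freezing a $4\lambda$-smooth profile for $m$ steps costs only $\kappa = O(\lambda^2m^2)$, which is of second order in $\lambda m$.
This leads to the following bound.

\begin{theorem}\label{thm:block}
For every $m \ge 1$, every time-limited task has an $m$-block policy with $\Loss(\pi) \le 10\, m\sqrt{H\ln(2H)}$.
\end{theorem}

\subsection{Time-varying Discount Rates}

Assumption 2.3 of \cite{CA} requires $\sum_{i \ge t}\Gamma_{t,i} \le \Gamma_B$ for all $t$.
Over an infinite horizon, $\Gamma_B$ takes the place of $H$.

\begin{theorem}\label{thm:disc}
Suppose that $\gamma_t \in [0,1]$ and $\sum_{i \ge t}\Gamma_{t,i} \le \Gamma_B$ for all $t$.
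For every $m \ge 1$ there is an $m$-block policy with
\begin{equation*}
V^*_t(s) - V^\pi_t(s) \le C\, m\sqrt{\Gamma_B}\,\ln(2\Gamma_B) \quad (\forall\, t \ge 0,\ s \in S) \ .
\end{equation*}
\end{theorem}

A time limit satisfies these conditions with $\Gamma_B = H$.
By Theorems \ref{thm:rand} and \ref{thm:disc}, the longest block length that always permits a loss of a small fixed fraction of $\Gamma_B$ is $\sqrt{\Gamma_B}$, up to a logarithmic factor.

The NVMDP framework also allows rates above 1, and Theorem \ref{thm:disc} does not extend to them.
Fix $\rho \in (0,1]$, let the rates alternate between $1+\rho$ and $1/(1+\rho)$ before time $H$, and let them vanish afterward, so that $\Gamma_B = 2H$ is valid.
Consider a state from which the agent may enter either state of a two-cycle with rewards $+1$ and $-1$.
For $t \le H/2$ and large $H$, the two choices differ in value by order $\rho H$, and the better choice alternates with the parity of $t$.
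A single equality $\pi_t = \pi_{t+1}$ in this range thus causes a loss of order $\rho H$.

\subsection{The Number of States}

The environments that force $\sqrt{H}$ or $H$ pieces are exponentially large.
This cannot be avoided, as we show by adding a martingale estimate to maturity randomization \cite{Carr, BET}.

\begin{theorem}\label{thm:erlang}
For $1 \le k \le H$, every time-limited task has a deterministic policy with at most $k$ pieces and $\Loss(\pi) \le 9H\sqrt{\ln(8|S|H)/k}$.
\end{theorem}

Let $k_{\mathrm{rand}}$ be the least $k$ such that every time-limited task with horizon $H$ and at most $N$ states has a policy with at most $k$ pieces and loss at most $\varepsilon H$.
Define $k_{\mathrm{det}}$ in the same way for deterministic policies.

\begin{corollary}\label{thm:summary}
Fix a sufficiently small $\varepsilon > 0$.
For $H \ge 2$ and $N \ge H^4$,
\begin{gather*}
k_{\mathrm{det}} = \Theta\big(\min\{H, \ln N\}\big) \ ,\\
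\Omega\big(\min\{\sqrt{H}, \ln N\}\big) \le k_{\mathrm{rand}} \le O\big(\min\{\sqrt{H\ln H}, \ln N\}\big) \ ,
\end{gather*}
where the implied constants depend only on $\varepsilon$.
\end{corollary}

Randomization thus saves only a constant factor until the number of states reaches $e^{\sqrt{H}}$.
Beyond that point, $k_{\mathrm{rand}}$ nearly stops growing, while $k_{\mathrm{det}}$ continues to order $H$.

\subsection{Slowly Varying Policies}

A function approximator that receives time as an input typically changes a little at every step.
We call a policy \textit{$\alpha$-slow} if $\pi_t(\cdot|s)$ and $\pi_{t+1}(\cdot|s)$ are within total variation distance $\alpha$ for all $t$ and $s$.
For this class, our two methods match up to constant factors, and polynomially many states suffice.

\begin{theorem}\label{thm:slow}
(1) For $\alpha > 0$, every time-limited task has an $\alpha$-slow policy with $\Loss(\pi) \le (4/\alpha)\ln(1 + 8/\alpha)$. \\
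(2) For $H \ge 256$ and $0 < \alpha \le c$, there is an Itinerary environment with $O(H^2)$ states in which every $\alpha$-slow policy has $\Loss(\pi) \ge c\min\{H, \alpha^{-1}\ln(1/\alpha)\}$.
\end{theorem}


\section{Conclusions and Future Work}\label{sec:concl}

We determined how far the time-indexed policies of the NVMDP framework can be compressed while remaining near-optimal at every state.
In the worst case, deterministic policies need almost all $H$ sub-policies, even with stationary dynamics and a plain time limit.
Randomized policies need about $\sqrt{H}$ pieces.
For any schedule of discount rates not exceeding 1, a randomized sub-policy can be kept for about $\sqrt{\Gamma_B}$ steps.

Three questions remain open.
First, the worst-case loss of $m$-block policies, for $C \le m \le \sqrt{H}$, lies between order $m^2$ and order $m\sqrt{H\ln H}$.
Our bounds therefore leave a factor $\sqrt{\ln H}$ in $k_{\mathrm{rand}}$ and do not settle its dependence on $\varepsilon$.
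Second, Theorem \ref{thm:rand} counts pieces, and we do not know how many \textit{distinct} randomized sub-policies are needed if they may be interleaved freely.
Third, Lemma \ref{thm:select} is an existence result, and we have no efficient algorithm for finding its policy.


\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

\begin{restated}{Lemma \ref{thm:env}}
For $s = (0,w,T)$, letter sum $n$, arrival time $X$, and $h = \min\{n/2, H-T\}$, we have
$V^*_0(s) - V^\pi_0(s) \ge \E^\pi[\max\{0, h - |X-T|\}]$.
\end{restated}

\noindent\textbf{Proof:}
From time $X$ onward, the rewards are $-1$ for $H-T$ steps and $+1$ afterward.
Only rewards before time $H$ count, so the return is
\begin{equation*}
f(X) = |\min\{X,H\} - T| - (H-T) \le |X-T| - (H-T) \ .
\end{equation*}
The all-fast and all-slow policies give $X = |w|$ and $X = |w|+n$, where $|w|$ is the length of $w$.
Either $|w| \le T - n/2$ or $|w|+n \ge T + n/2$.
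Hence $V^*_0(s) \ge h - (H-T)$, and $V^*_0(s) - f(X) \ge h - |X-T|$.

The transitions are deterministic, so some policy follows any given feasible trajectory with certainty.
Thus $V^*_0(s) - f(X) \ge 0$ as well.
Taking expectations proves the lemma. $\blacksquare$

\begin{restated}{Theorem \ref{thm:det}}
For every $H$ there is an Itinerary environment in which every deterministic policy with $k$ distinct sub-policies satisfies $\Loss(\pi) \ge \lfloor (H-k)/3 \rfloor$.
\end{restated}

\noindent\textbf{Proof:}
Let $\mathcal{W}$ contain all words of length at most $H$ over $\{0,\dots,H\}$.
Given $\pi$, put $h = \lfloor (H-k)/3 \rfloor$ and $T = H-h$.
We maintain an integer $y \ge 0$ and a word $w$ of length at most $T-y$ with the following property: starting from $(0,w,T)$ at time $y$, policy $\pi$ reaches $(0,\emptyset,T)$ exactly at time $T$.
Initially, $y = T$ and $w = \emptyset$.

While $y > 0$, let $t$ be the earliest time with $\pi_t = \pi_{y-1}$, and put $d = y-1-t$.
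Consider the action of this sub-policy at $(0,dw,T)$. \\
(i) If it is slow, an agent in this state at time $t$ reaches $(0,w,T)$ at time $y$. Replace $w$ by $dw$. \\
(ii) If it is fast, an agent in this state at time $y-1$ reaches $(0,w,T)$ at time $y$. Replace $w$ by $0^d\,d\,w$, where $0^d$ consists of $d$ letters $0$. \\
Each letter $0$ takes one step under either action.
In both cases, the property is therefore preserved when $y$ is replaced by $t$.

The sub-policy used in a round does not occur before time $t$.
Hence the process reaches $y = 0$ within $k$ rounds.
A round lowers $y$ by $d+1$ and raises the letter sum by $d$, so the final letter sum satisfies $n \ge T-k \ge 2h$.
Lemma \ref{thm:env} with $X = T$ gives $\Loss(\pi) \ge h$. $\blacksquare$

\begin{restated}{Theorem \ref{thm:rand}}
Let $1 \le k \le H/12800$ and $N \ge H^4$.
(1) In some Itinerary environment with at most $N$ states, every policy with at most $k$ pieces has $\Loss(\pi) \ge c\min\{H, H^2/k^2, (H/k)\ln N\}$.
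(2) For deterministic policies, the term $H^2/k^2$ can be omitted.
\end{restated}

\noindent\textbf{Proof:}
We prove part (1) first. Put
\begin{equation}\label{params}
\ell = \Big\lfloor \frac{H}{100k} \Big\rfloor \ge 128 \ , \qquad
J = \Big\lfloor \min\Big\{k,\ \frac{\ell}{128},\ \frac{\log_2 N}{4}\Big\} \Big\rfloor \ge 1 \ .
\end{equation}
Then $J\ell \le H/100$.
Let $\mathcal{W}$ consist of all suffixes of the words $0^H v_1 \cdots v_J$ with $v_i \in \{0^\ell, 1^\ell\}$.
There are at most $2H \cdot 2^J$ such suffixes, so the number of states is at most $4H(H+1)2^J \le H^3 2^J \le N$.
It suffices to prove $\Loss(\pi) \ge J\ell/16$.

\textit{Choice of $T$.}
The interval $[0,H)$ contains at least $H/(10J\ell)$ disjoint windows of the form $[5J\ell i,\ 5J\ell(i+1))$ with integer $i$.
One of them contains at most $10J\ell k/H \le J/10$ switches of $\pi$.
For this window, let $T = 5J\ell i + 3J\ell$.
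Note that $H - T \ge 2J\ell$.

\textit{Choice of the word.}
Start with $w = \emptyset$ and a real-valued nominal time $y = T$.
In each of $J$ rounds, let $I = [y-3\ell,\ y+\ell]$, using the value of $y$ at the start of the round. \\
(i) If $I$ contains a switch, prepend $0^\ell$ to $w$ and lower $y$ by $\ell$. \\
(ii) Otherwise, $\pi$ uses one sub-policy $\sigma$ at all integer times in $I$.
Repeat the following $\ell$ times.
Prepend a letter $1$ to $w$ and call this occurrence $e$.
Put $p_e = \sigma(1 \mid (0,w,T))$ for the new word $w$, and lower $y$ by $1 + p_e$.
Call the new value of $y$ the nominal time of $e$.

Each round lowers $y$ by between $\ell$ and $2\ell$.
Thus all intervals $I$ lie in $[T-(2J+1)\ell,\ T+\ell]$, which is inside the chosen window.
Moreover, each switch belongs to at most five of these intervals.
At most $J/2$ rounds are therefore of type (i), and the number $n$ of letters $1$ satisfies $J\ell/2 \le n \le J\ell$.
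After the last round we have $0 \le y \le H$.
Prepend $\lfloor y \rfloor$ letters $0$, and start the agent from $(0,w,T)$ at time $0$.

\textit{The trajectory stays near the nominal times.}
Number the letters $1$ as $e = 1,\dots,n$ in the order in which they are processed, and let $a_e$ be the action taken at $e$.
The actual time at $e$ minus the nominal time of $e$ equals
\begin{equation}\label{deviation}
\lfloor y \rfloor - y + \sum_{e' < e}(a_{e'} - p_{e'}) \ .
\end{equation}
The same expression, with the sum taken over all $n$ letters, equals $X-T$.

Let $\mathcal{E}$ be the set of sequences $(a_e)$ for which every partial sum of $a_e - p_e$ has absolute value at most $\ell/16$.
For such a sequence, Expression \eqref{deviation} is at most $1 + \ell/16 \le \ell/8$ in absolute value.
Each nominal time is at least $\ell$ away from both ends of its interval $I$, so each decision is taken at a time inside $I$.
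Consequently, $\pi$ assigns each sequence in $\mathcal{E}$ the same probability as independent Bernoulli variables with means $p_e$ do.
Kolmogorov's maximal inequality for those independent variables gives
\begin{equation*}
P^\pi(\mathcal{E}) \ge 1 - \frac{n/4}{(\ell/16)^2} \ge 1 - \frac{64J}{\ell} \ge \frac12 \ .
\end{equation*}
On $\mathcal{E}$ we have $|X-T| \le \ell/8$, whereas $\min\{n/2, H-T\} \ge J\ell/4$.
Lemma \ref{thm:env} gives $\Loss(\pi) \ge J\ell/16$, which proves part (1).

For part (2), omit $\ell/128$ from the definition of $J$ in Equation \eqref{params}.
This term was used only to bound $P^\pi(\mathcal{E})$.
For a deterministic policy, every $p_e$ is $0$ or $1$.
The sequence $a_e = p_e$ then belongs to $\mathcal{E}$ and has probability $1$. $\blacksquare$

\bigskip
The next proof uses two classical theorems about non-empty compact convex subsets of Euclidean spaces.
The minimax theorem \cite{Sion} states that $\min_x\max_y f = \max_y\min_x f$ on a product of two such sets, provided that $f$ is continuous, convex in $x$, and concave in $y$.
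Kakutani's theorem \cite{Kakutani} states that a correspondence from such a set to itself has a fixed point, provided that it has a closed graph and non-empty convex values.

\begin{restated}{Lemma \ref{thm:select}}
Let $\mathcal{P}$ be a compact convex set of profiles such that, for every $4\lambda$-smooth $q$, some $\hat q \in \mathcal{P}$ has $\KL(\hat q_t\|q_t) \le \kappa$ for all $t < H$.
Then some policy with all profiles in $\mathcal{P}$ satisfies $U^*_t(s) - U^\pi_t(s) \le (\ln(1+2/\lambda) + \kappa H)/\lambda$ for all $t < H$ and $s \in S$.
\end{restated}

\noindent\textbf{Proof:}
Put $g_t = 0$ for $t \ge H$, $U^*_H = 0$, and $B_t = \sum_{i \ge t} g_i$.
For integers $0 \le \tau \le H$ and $t \ge 0$, define
\begin{equation*}
K_\tau(t) = \exp\big(-\lambda|t-\tau| - \lambda|B_t - B_\tau|\big) \ , \qquad Z_\tau = (1 + 2/\lambda)\,e^{\kappa(H-\tau)} \ .
\end{equation*}
The function $\ln K_\tau(t)$ is $2\lambda$-Lipschitz in $t$.
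Since the weights are non-increasing, $|B_t - B_\tau| - |B_{t+1} - B_{\tau+1}| = |g_t - g_\tau|$.
Therefore,
\begin{equation}\label{kernel}
K_\tau(t)\, e^{\lambda|g_t - g_\tau|} = K_{\tau+1}(t+1) \quad (\tau < H) \ .
\end{equation}

\textit{The invariant set.}
Let $\mathcal{C}$ be the set of arrays $U = (U_t(s))_{t \ge 0,\, s \in S}$ such that $|U_t(s)| \le B_t$ and
\begin{equation}\label{invariant}
\sum_{t \ge 0} K_\tau(t)\, e^{\lambda(U^*_\tau(s) - U_t(s))} \le Z_\tau \quad (\forall\, 0 \le \tau \le H,\ s \in S) \ .
\end{equation}
These arrays vanish for $t \ge H$, so $\mathcal{C}$ is a compact convex subset of a Euclidean space.
Note that $\sum_t e^{-\lambda|t-\tau|} \le 1 + 2/\lambda$.
Since $U^*_\tau(s) \le B_\tau$, it follows that the array $U_t(s) = B_t$ lies in $\mathcal{C}$.
It also follows that Inequality \eqref{invariant} for $\tau = H$ is implied by $|U_t(s)| \le B_t$.

For $U \in \mathcal{C}$ and a policy $\pi$, define
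\begin{equation*}
\begin{aligned}
Q_t(s,a) &= g_t\, r(s,a) + \sum_{s'} p(s'|s,a)\,U_{t+1}(s') \ ,\\
(\mathcal{T}_\pi U)_t(s) &= \sum_a \pi_t(a|s)\,Q_t(s,a) \ .
\end{aligned}
\end{equation*}
Both quantities are bounded by $B_t$ in absolute value, and are zero for $t \ge H$.
We claim that $\mathcal{T}_\pi U \in \mathcal{C}$ for some $\pi \in \mathcal{P}^S$.
The profile can be chosen separately at each state, so fix $s$.

\textit{One nominal time.}
For $\tau < H$, let $a_\tau$ be an optimal action at $(\tau,s)$, so that
$U^*_\tau(s) = g_\tau r(s,a_\tau) + \sum_{s'}p(s'|s,a_\tau)U^*_{\tau+1}(s')$.
By $|r| \le 1$, Jensen's inequality, and Equation \eqref{kernel},
\begin{equation*}
K_\tau(t)\,e^{\lambda(U^*_\tau(s) - Q_t(s,a_\tau))} \le \sum_{s'} p(s'|s,a_\tau)\,K_{\tau+1}(t+1)\,e^{\lambda(U^*_{\tau+1}(s') - U_{t+1}(s'))} \ .
\end{equation*}
Summing over $t \ge 0$ and applying Inequality \eqref{invariant} at $\tau+1$ gives
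\begin{equation}\label{onetau}
\sum_{t \ge 0}K_\tau(t)\,e^{\lambda(U^*_\tau(s) - Q_t(s,a_\tau))} \le Z_{\tau+1} = e^{-\kappa}Z_\tau \ .
\end{equation}

\textit{All nominal times at once.}
For $\hat q \in \mathcal{P}$ and a distribution $\mu$ on $\{0,\dots,H-1\}$, put $\nu_\tau = \mu_\tau e^{\lambda U^*_\tau(s)}/Z_\tau$ and
\begin{equation*}
f(\hat q,\mu) = \sum_{t \ge 0}\Big(\sum_{\tau}\nu_\tau K_\tau(t)\Big)\exp\Big(-\lambda\sum_a \hat q_t(a)\,Q_t(s,a)\Big) \ ,
\end{equation*}
where the exponential is read as $1$ for $t \ge H$.
This function is continuous, convex in $\hat q$, and linear in $\mu$.
Given $\mu$, define
\begin{equation}\label{posterior}
q_t(a) = \frac{\sum_{\tau:\ a_\tau = a}\nu_\tau K_\tau(t)}{\sum_\tau \nu_\tau K_\tau(t)} \quad (t \ge 0) \ .
\end{equation}
The numerator and denominator each change by a factor of at most $e^{2\lambda}$ per time step.
Hence $(q_t)_{t<H}$ is $4\lambda$-smooth.
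Take the corresponding $\hat q \in \mathcal{P}$ from the hypothesis.
For every function $x$ on $A$, Jensen's inequality gives
$\ln\sum_a q_t(a)e^{x(a)} \ge \sum_a \hat q_t(a)x(a) - \KL(\hat q_t\|q_t)$.
Thus
\begin{equation*}
\exp\Big(-\lambda\sum_a \hat q_t(a)\,Q_t(s,a)\Big) \le e^{\kappa}\sum_a q_t(a)\,e^{-\lambda Q_t(s,a)} \ ,
\end{equation*}
which also holds trivially for $t \ge H$.
By Equation \eqref{posterior} and Inequality \eqref{onetau},
\begin{equation*}
f(\hat q,\mu) \le e^\kappa\sum_\tau \nu_\tau\sum_{t \ge 0}K_\tau(t)\,e^{-\lambda Q_t(s,a_\tau)} \le \sum_\tau\mu_\tau = 1 \ .
\end{equation*}
By the minimax theorem, a single $\hat q \in \mathcal{P}$ satisfies $f(\hat q,\mu) \le 1$ for all $\mu$.
Use it as the profile of $\pi$ at $s$.
Taking $\mu$ to be a point mass gives Inequality \eqref{invariant} for $\mathcal{T}_\pi U$ at each $\tau < H$.
The claim is proven.

\textit{The fixed point.}
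Consider the correspondence
$U \mapsto \{\mathcal{T}_\pi U : \pi \in \mathcal{P}^S\} \cap \mathcal{C}$ on $\mathcal{C}$.
Its values are non-empty by the claim, and convex because $\mathcal{T}_\pi U$ is linear in $\pi$.
Its graph is closed because $\mathcal{T}_\pi U$ is jointly continuous and $\mathcal{P}^S$ is compact.
Kakutani's theorem provides $U \in \mathcal{C}$ and $\pi \in \mathcal{P}^S$ with $U = \mathcal{T}_\pi U$.
Backward induction from time $H$ shows that $U = U^\pi$.
Keeping only the term $t = \tau$ in Inequality \eqref{invariant} gives $e^{\lambda(U^*_\tau(s) - U^\pi_\tau(s))} \le Z_0$. $\blacksquare$

\begin{restated}{Theorem \ref{thm:block}}
For every $m \ge 1$, every time-limited task has an $m$-block policy with $\Loss(\pi) \le 10\,m\sqrt{H\ln(2H)}$.
\end{restated}

\noindent\textbf{Proof:}
We prove this bound for $U^*_t - U^\pi_t$ with arbitrary weights $1 \ge g_0 \ge \dots \ge g_{H-1} \ge 0$.
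The theorem is the case $g_t = 1$.
The bound is trivial for $m > H$, so assume $m \le H$.

Let $\mathcal{P}$ be the set of profiles that are constant on each block $[jm,(j+1)m)$.
Given a $4\lambda$-smooth profile $q$, put $\hat q_t = q_{m\lfloor t/m\rfloor}$.
Then $\hat q_t$ and $q_t$ have the same support, and $x(a) = \ln(\hat q_t(a)/q_t(a))$ lies in $[-4\lambda m, 4\lambda m]$ on that support.
By Hoeffding's lemma,
\begin{equation*}
0 = \ln\E^{a \sim \hat q_t}\big[e^{-x(a)}\big] \le -\KL(\hat q_t\|q_t) + \frac{(8\lambda m)^2}{8} \ .
\end{equation*}
Lemma \ref{thm:select} thus applies with $\kappa = 8\lambda^2m^2$.
Choose $\lambda = \sqrt{\ln(2H)/H}\,/(2m)$.
Then $1 + 2/\lambda \le 1 + 5H^{3/2} \le (2H)^3$, and the bound of the lemma is at most
\begin{equation*}
\frac{3\ln(2H)}{\lambda} + 8\lambda m^2H = 10\,m\sqrt{H\ln(2H)} \ .\ \blacksquare
\end{equation*}

\begin{restated}{Theorem \ref{thm:disc}}
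If $\gamma_t \in [0,1]$ and $\sum_{i \ge t}\Gamma_{t,i} \le \Gamma_B$ for all $t$, then some $m$-block policy has $V^*_t(s) - V^\pi_t(s) \le C\,m\sqrt{\Gamma_B}\ln(2\Gamma_B)$ for all $t \ge 0$ and $s \in S$.
\end{restated}

\noindent\textbf{Proof:}
We have $\Gamma_B \ge 1$, and no policy loses more than $2\Gamma_B$, so assume $m \le \Gamma_B$.
Let $R_t = \sum_{i \ge t}\Gamma_{t,i}$.
Then $\gamma_{t+1}R_{t+1} = R_t - 1 \le (1 - 1/\Gamma_B)R_t$.
With $n = \lceil 3\Gamma_B\ln(2\Gamma_B)\rceil$, iterating this inequality gives
\begin{equation}\label{tail}
\sum_{i \ge t+n}\Gamma_{t,i} \le \Gamma_B\, e^{-n/\Gamma_B} \le \frac18 \quad (\forall\, t \ge 0) \ .
\end{equation}

Divide time into epochs $[u_j,u_{j+1})$ as follows.
Put $u_0 = 0$ and $b_j = u_j + m$, and let $u_{j+1}$ be the largest multiple $u \ge b_j$ of $m$ with $\Gamma_{b_j,u} \ge 1/2$.
By Inequality \eqref{tail}, $u_{j+1} < b_j + n$.
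By maximality, $\Gamma_{b_j,b_{j+1}} < 1/2$.

For epoch $j$, consider the $m+n$ weights $g_i = 1$ for $u_j \le i < b_j$ and $g_i = \Gamma_{b_j,i}$ for $b_j \le i < b_j+n$, followed by zeros.
Apply the weighted bound from the proof of Theorem \ref{thm:block}, with time shifted by $u_j$.
It gives an $m$-block policy $\sigma^j$ whose loss for these weights is at most
\begin{equation*}
L = 10\,m\sqrt{(m+n)\ln(2(m+n))} \le C\,m\sqrt{\Gamma_B}\ln(2\Gamma_B) \ .
\end{equation*}
Continue $\sigma^j$ arbitrarily from time $b_j+n$ onward.

Let $t$ belong to epoch $j$.
Put $\theta = \Gamma_{t,b_j}$ if $t < b_j$, and $\theta = 1/\Gamma_{b_j,t}$ otherwise.
In both cases $0 \le \theta \le 2$, and $\Gamma_{t,i} = \theta g_i$ for $\max\{t,b_j\} \le i < b_j+n$.
By Inequality \eqref{tail}, $\sum_{i \ge t}|\Gamma_{t,i} - \theta g_i| \le m+1$.
Therefore,
\begin{equation}\label{epoch}
V^*_t(s) - V^{\sigma^j}_t(s) \le 2L + 2(m+1) =: L' \quad (\forall\, s \in S) \ .
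\end{equation}

Let $\pi$ follow $\sigma^j$ during epoch $j$.
The performance difference lemma (Lemma 4.2 of \cite{CA}), applied to an optimal policy and any policy $\sigma$, states that
\begin{equation*}
V^*_t(s) - V^\sigma_t(s) = \E^\sigma\Big[\sum_{i \ge t}\Gamma_{t,i}\big(V^*_i(s_i) - Q^*_i(s_i,a_i)\big) \Bigm| s_t = s\Big] \ ,
\end{equation*}
where $Q^*_i$ is the optimal action-value.
Every term is non-negative.
By Inequality \eqref{epoch}, the terms for $\pi$ in the rest of the current epoch $j$ contribute at most $L'$.
Those in epoch $j+l$ contribute at most $\Gamma_{t,u_{j+l}}L'$.
For $l \ge 2$, we have $\Gamma_{t,u_{j+l}} \le \Gamma_{b_{j+1},b_{j+l-1}} \le 2^{-(l-2)}$.
The total is thus at most $4L'$. $\blacksquare$

\begin{restated}{Theorem \ref{thm:erlang}}
For $1 \le k \le H$, every time-limited task has a deterministic policy with at most $k$ pieces and $\Loss(\pi) \le 9H\sqrt{\ln(8|S|H)/k}$.
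\end{restated}

\noindent\textbf{Proof:}
Put $\beta = k/H$ and $x = 2\sqrt{k\ln(8|S|H)}$.
If $x > 2k$, the claimed bound exceeds $2H$, so assume $x \le 2k$.
Let $F_0 = 0$, and for $j \ge 1$ let $F_j$ be the unique solution of the contraction equation
\begin{equation}\label{erlang}
F_j(s) = \max_a\Big(r(s,a) + \sum_{s'}p(s'|s,a)\big((1-\beta)F_j(s') + \beta F_{j-1}(s')\big)\Big) \ .
\end{equation}
Let $\sigma_j$ be a deterministic sub-policy attaining the maxima, and put $\sigma_0 = \sigma_1$.
Equation \eqref{erlang} gives $\|F_1\|_\infty \le 1/\beta$ and $\|F_{j+1} - F_j\|_\infty \le \|F_j - F_{j-1}\|_\infty$.
Hence all these differences are at most $1/\beta$.

The function $F_j$ is the optimal value of a task that ends at the $j$-th success in a sequence of independent trials with success probability $\beta$.
The duration of this task has mean $j/\beta$ and standard deviation at most $\sqrt{j}/\beta$.
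One admissible behavior is to act optimally for a time limit of $H-t$ steps and arbitrarily afterward.
Thus
\begin{equation}\label{erlang-lower}
F_j(s) \ge V^*_t(s) - \big|j/\beta - (H-t)\big| - \sqrt{j}/\beta \ .
\end{equation}

Draw independent Bernoulli variables $\xi_0,\dots,\xi_{H-1}$ with mean $\beta$.
Put $j_t = \max\{0,\ k - \sum_{i<t}\xi_i\}$ and $\pi_t = \sigma_{j_t}$.
Every outcome gives a deterministic policy with at most $k$ pieces.
For fixed $(t,s)$ and $t \le u \le H$, define
\begin{equation*}
M_u = \E^\pi\Big[\sum_{i=t}^{u-1}\mathbf{1}\{j_i > 0\}\,r(s_i,a_i) + F_{j_u}(s_u) \Bigm| s_t = s\Big] \ ,
\end{equation*}
where the expectation is over the trajectory, with $\xi$ held fixed.
By Equation \eqref{erlang}, $\beta(M_{u+1} - M_u) = (\xi_u - \beta)D_u$.
Here $D_u = 0$ if $j_u = 0$, and otherwise
\begin{equation*}
D_u = \beta\,\E^\pi\big[F_{j_u-1}(s_{u+1}) - F_{j_u}(s_{u+1}) \mid s_t = s\big] \in [-1,1] \ .
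\end{equation*}
The variable $D_u$ depends only on $\xi_0,\dots,\xi_{u-1}$.

For $|z| \le 1$, we have $\E[e^{z(\xi_u-\beta)}] \le e^{\beta z^2}$.
The exponential Markov inequality with parameter $x/(2k) \le 1$ therefore gives
\begin{equation*}
P\big(\beta|M_H - M_t| > x\big) \le 2e^{-x^2/(4k)} = \frac{1}{4|S|H} \ .
\end{equation*}
The same bound holds for the event $|\sum_{i<u}(\xi_i - \beta)| > x$, for each $1 \le u \le H$.
There are at most $2|S|H$ events of these two kinds, so some outcome avoids all of them.
Fix this outcome.

We then have $|j_u - \beta(H-u)| \le x$ for all $u \le H$.
In particular, $\|F_{j_H}\|_\infty \le x/\beta$, and at most $x/\beta$ times $i < H$ have $j_i = 0$.
Together with Inequality \eqref{erlang-lower}, this gives
\begin{equation*}
V^\pi_t(s) \ge M_H - \frac{2x}{\beta} \ge F_{j_t}(s) - \frac{3x}{\beta} \ge V^*_t(s) - \frac{4x + \sqrt{k}}{\beta}
\end{equation*}
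for every $(t,s)$, which implies the theorem. $\blacksquare$

\begin{restated}{Corollary \ref{thm:summary}}
For small fixed $\varepsilon$, $H \ge 2$, and $N \ge H^4$, we have $k_{\mathrm{det}} = \Theta(\min\{H,\ln N\})$, and $k_{\mathrm{rand}}$ is between $\Omega(\min\{\sqrt{H},\ln N\})$ and $O(\min\{\sqrt{H\ln H},\ln N\})$.
\end{restated}

\noindent\textbf{Proof:}
Both quantities lie between $1$ and $H$, so we may assume that $H$ is large in terms of $\varepsilon$.
Let $\varepsilon$ be smaller than the constant $c$ of Theorem \ref{thm:rand}.
Part (1) of that theorem rules out every $k \le \min\{H/12800, \sqrt{H}, \ln N\}$.
For deterministic policies, part (2) rules out every $k \le \min\{H/12800, \ln N\}$.

Conversely, Theorem \ref{thm:erlang} gives $k_{\mathrm{rand}} \le k_{\mathrm{det}} \le C\varepsilon^{-2}\ln N$.
Theorem \ref{thm:block} with $m = \lfloor (\varepsilon/10)\sqrt{H/\ln(2H)} \rfloor$ gives $k_{\mathrm{rand}} \le \lceil H/m \rceil \le C\varepsilon^{-1}\sqrt{H\ln H}$. $\blacksquare$

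\begin{restated}{Theorem \ref{thm:slow}}
(1) Every time-limited task has an $\alpha$-slow policy with $\Loss(\pi) \le (4/\alpha)\ln(1+8/\alpha)$.
(2) For $H \ge 256$ and $0 < \alpha \le c$, in some Itinerary environment with $O(H^2)$ states, every $\alpha$-slow policy has $\Loss(\pi) \ge c\min\{H,\alpha^{-1}\ln(1/\alpha)\}$.
\end{restated}

\noindent\textbf{Proof:}
For part (1), let $\mathcal{P}$ be the compact convex set of profiles whose consecutive terms are within total variation distance $\alpha$.
An $\alpha$-smooth profile has $q_{t+1} \ge e^{-\alpha}q_t$, so this distance is at most $1 - e^{-\alpha} \le \alpha$.
Apply Lemma \ref{thm:select} with $g_t = 1$, $\lambda = \alpha/4$, and $\kappa = 0$.

For part (2), put $T = \lfloor H/2 \rfloor$, $\bar n = \ln(1/\alpha)/(4\alpha)$, and $n = \lfloor\min\{H/8, \bar n\}\rfloor$.
For small $\alpha$, we have $32 \le n \le \bar n$.
The convex function $z \mapsto e^{2\alpha z} - z/16$ is negative at both $z = 32$ and $z = \bar n$ when $\alpha$ is small.
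Hence $e^{2\alpha n} \le n/16$.

Let $\mathcal{W}$ consist of the suffixes of $0^H1^n$.
Given an $\alpha$-slow policy, put $p_i(t) = \pi_t(1 \mid (0,1^i,T))$.
Extend $p_i$ by linear interpolation to an $\alpha$-Lipschitz function on $[0,H-1]$.
Starting from $y_0 = T$, the intermediate value theorem gives $y_i \in [y_{i-1}-2,\ y_{i-1}-1]$ with
\begin{equation*}
y_i + 1 + p_i(y_i) = y_{i-1} \quad (i = 1,\dots,n) \ .
\end{equation*}
All these numbers are at least $T - 2n \ge 0$.
Start the agent at time $0$ with the word $0^{\lfloor y_n\rfloor}1^n$ and target $T$.
It finishes by time $T+n < H$.

Let $X_i$ be the time at which it reaches $(0,1^i,T)$, and put $\Delta_i = X_i - y_i$.
Then $|\Delta_n| < 1$.
Given $X_i$, the variable $\Delta_{i-1}$ has mean $\Delta_i + p_i(X_i) - p_i(y_i)$ and variance at most $1/4$.
Therefore $\E[\Delta_{i-1}^2] \le (1+\alpha)^2\E[\Delta_i^2] + 1/4$, and
\begin{equation*}
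\E\big[(X_0 - T)^2\big] \le e^{2\alpha n}\Big(1 + \frac n4\Big) \le \frac{n^2}{16} \ .
\end{equation*}
Lemma \ref{thm:env} now gives $\Loss(\pi) \ge n/2 - \E|X_0 - T| \ge n/4$. $\blacksquare$

\end{document}
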